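# A Square-Root Restart Law for Under-Relaxed Mixed-Precision Splitting Methods on H-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary iteration can sweep with a low-precision copy of the matrix and restart from an accurate residual after every $k$ sweeps. We ask how large $k$ can be if it must be chosen without knowing the conditioning of the problem. We consider real H-matrices, componentwise storage errors of relative size $u$, and otherwise exact arithmetic. For Jacobi with a fixed relaxation parameter $0<\omega<1$, the threshold between convergence on all such problems and divergence on some is $(1+o(1))\,\omega^{-1}\sqrt{3(1-\omega)/u}$ as $u\to0$. For under-relaxed Gauss-Seidel, we locate the threshold to within a factor of $\sqrt3+o(1)$. The convergence results hold even if the stored matrix is singular or its sweeps diverge. For $\omega=1$, both methods can diverge for every $k\ge2$.

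**Key words.** Mixed precision, iterative refinement, two-stage iterations, H-matrices

**MSC codes.** 65F10, 65G50

## 1. Introduction

Lindquist, Appelhans, Jackson, and Derlaga [1] accelerate splitting methods in three steps. They scale the system by its block diagonal, round the remaining entries to low precision, and periodically restart from an accurate residual. Their restart lengths come from a preliminary double-precision solve. On one test matrix, whose Jacobi spectral radius is within about a half-precision round-off of one, the 16-bit runs were much slower. They suggest restarting more often in that case.

This raises a question: is there a restart length that depends on the storage format, but works however close the matrix is to singular?

We write the scaled matrix as $A=I-P$, where $P$ is real with zero diagonal, and denote the stored copy of $P$ by $\widehat P$. We assume that

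$$\rho(|P|)<1\qquad\text{and}\qquad|\widehat P-P|\le u|P|,\tag{1.1}$$

with $\widehat P$ real and all arithmetic exact. The first condition says that $A$ is an H-matrix. It covers the point and block scalings of all strictly diagonally dominant matrices and nonsingular M-matrices. We call a fixed restart length *safe* if the restarted iteration converges for every pair satisfying (1.1), in every dimension.

For a relaxation parameter $0<\omega\le1$, put

$$\bar\omega=1-\omega,\qquad d=\bar\omega/\omega^2 .$$

For fixed $\omega<1$ and $u\to0$, we show that restart lengths are safe up to about $\sqrt{3d/u}$ for Jacobi and up to about $\sqrt{d/u}$ for Gauss-Seidel. For both methods, every $k\ge\sqrt{3d/u}+5/\omega$ is unsafe. If $\omega=1$, every $k\ge2$ is unsafe.

The square root comes from a balance. On a problem that transports the error around a cycle, under-relaxation supplies a numerical diffusion of $k\omega\bar\omega$ per restart. Rounding the entries upward removes about $uk^3\omega^3/3$ of it. Most of our work goes into showing that, for Jacobi, no other matrix or pattern of rounding errors is asymptotically worse.

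### 1.1. Related Work

The refinement analysis in [1] uses normwise error bounds and gives no restart length that is uniform in the conditioning. Yamazaki and Szyld [2] study the same kind of scheme, including the arithmetic errors that we omit. They assume that the low-precision iteration converges and that the condition number is below the reciprocal of the low-precision machine epsilon.

The closest results concern two-stage iterations. Lanzkron, Rose, and Szyld [3] and Frommer and Szyld [4] give conditions for convergence with any number of inner sweeps. Here, the condition of [4] reads

$$\rho\big(|\widehat P|+|P-\widehat P|\big)<1.\tag{1.2}$$

It holds if $(1+2u)\rho(|P|)<1$, or if all entries are rounded toward zero. Under rounding to nearest, it can fail once $1-\rho(|P|)$ is of order $u$. This is the regime that we address.

Similar iterations use approximate models in reinforcement learning, with convergence conditions that depend on the discount factor [5, 6]. Such conditions can be avoided by changing the algorithm. De La Vega and Farahmand [7] solve shifted inner problems, and Wu et al. [8] prevent refinement from diverging with a line search. We analyze the plain restarted iteration.

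Our proofs borrow two ideas. The evolving weights used for Theorem 2.1(a) are adapted from time-inhomogeneous Markov chains [9], although our operators are not nonnegative. The test for negative diffusion in Section 2.2 is familiar from finite-difference schemes [10].

## 2. Theoretical Analysis

Write $P=L+U$, where $L=0$ for Jacobi and $L$ is the strictly lower triangular part for Gauss-Seidel. Split $\widehat P$ in the same way. One restart computes

$$r=b-Ax,\qquad y_0=0,\qquad y_{j+1}=\bar\omega y_j+\omega\big(r+\widehat Ly_{j+1}+\widehat Uy_j\big),\qquad x\leftarrow x+y_k .\tag{2.1}$$

This multiplies the error by a matrix $T$. We compare $\rho(T)$ with

$$\nu_*=\rho\big((I-\omega|L|)^{-1}(\bar\omega I+\omega|U|)\big),$$

which is less than one because it comes from a regular splitting of an M-matrix [11]. When $P\ge0$, $\nu_*$ is the convergence factor of a sweep with the unrounded matrix.

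**Theorem 2.1.** *Let $0<\omega<1$ and assume (1.1). Suppose that one of the following holds.*

*(a) The method is Jacobi or Gauss-Seidel, $u\le1/50$, $ku\le1/5$, and $(k+1)^2u\le d$.*

*(b) The method is Jacobi, $k^2u\le\lambda d$ for some $\lambda<3$, and $u$ is sufficiently small in terms of $\omega$ and $\lambda$ only.*

*Then $\rho(T)<1$. Furthermore, if $k\omega>1$, then*

$$\rho(T)\le\max\{e^{-1},\nu_*^{\gamma k}\},\qquad\text{where}\quad\gamma=\frac{\bar\omega}{\omega(c-1)},\quad c=\frac{k}{k\omega-1}+4uk.\tag{2.2}$$

*Proof.* **Step 1: reduction to $k\times k$ matrices.** Number the sweeps consecutively across restarts, and let $e_t$ be the error of $x+y_j$ after $t$ sweeps. Let $\tau(t)=k\lfloor t/k\rfloor$. Write $\widehat P_{ij}=(1+\epsilon_{ij})P_{ij}$ with $|\epsilon_{ij}|\le u$. Set $\sigma_{ij}=1$ for the entries of $L$ and $\sigma_{ij}=0$ otherwise. Substituting $r=-Ae_{\tau(t)}$ in (2.1) gives

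$$e_{t+1}[i]=\bar\omega e_t[i]+\omega\sum_jP_{ij}\Big((1+\epsilon_{ij})e_{t+\sigma_{ij}}[j]-\epsilon_{ij}e_{\tau(t)}[j]\Big).$$

For $|\mu|>\bar\omega^k$, let $\mathcal V_\mu$ be the space of complex sequences with $f_{t+k}=\mu f_t$. We identify it with $\mathbb C^k$ through $f_0,\dots,f_{k-1}$. Define operators on $\mathcal V_\mu$ by

$$(B_{\epsilon,\sigma}f)_t=(1+\epsilon)f_{t+\sigma}-\epsilon f_{\tau(t)},\qquad (Rf)_{t+1}=\bar\omega(Rf)_t+\omega f_t,\qquad F_{\epsilon,\sigma}=RB_{\epsilon,\sigma}.$$

The recurrence determines $R$, since it forces

$$(Rf)_0=\frac{\omega\sum_{t=0}^{k-1}\bar\omega^{k-1-t}f_t}{\mu-\bar\omega^k}.$$

This formula also shows that $F_{\epsilon,\sigma}$ is analytic in $|\mu|>\bar\omega^k$ and bounded as $\mu\to\infty$. Such a $\mu$ is an eigenvalue of $T$ exactly when

$$e[i]=\sum_jP_{ij}F_{\epsilon_{ij},\sigma_{ij}}e[j]\tag{2.3}$$

has a nonzero solution with every $e[i]\in\mathcal V_\mu$.

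By a *factor* we mean any $F_{\epsilon,\sigma}$ with $|\epsilon|\le u$, where $\sigma=0$ for Jacobi. We will show that for every $\eta>0$ there is a $C_\eta$ such that all products of factors satisfy

$$\|F_1\cdots F_\ell\|\le C_\eta e^{\eta\ell}\qquad\text{for }|\mu|=1.\tag{2.4}$$

**Step 2: (2.4) implies the theorem.** By the maximum principle, (2.4) extends to $|\mu|\ge1$. Substituting (2.3) into itself expresses $e[i]$ as a sum over paths of length $\ell$. An eigenvalue with $|\mu|\ge1$ would therefore give $1\le C_\eta e^{\eta\ell}\||P|^\ell\|_\infty$ for all $\ell$ and $\eta$. This contradicts $\rho(|P|)<1$, so $\rho(T)<1$.

For the rate, let $k\omega>1$, so that $\bar\omega^k<e^{-1}$, and write $|\mu|=\nu^k$. On the circle $|\mu|=e^{-1}$, use the norm $\max_t|f_t|\nu^{-t}$. In this norm,

$$\|B_{\epsilon,\sigma}\|\le\nu^\sigma(1+u+eu),\qquad\|R\|\le\frac{\omega}{\nu-\bar\omega}\le1+\frac1{k\omega-1},$$

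and hence $\|F_{\epsilon,\sigma}\|\le\nu^{\sigma-c}$. Hadamard's three-circles theorem, applied to the entries of a product, now gives

$$\|F_1\cdots F_\ell\|\le C'_\eta e^{\eta\ell}\prod_{m=1}^\ell\nu^{\sigma_m-c}\qquad\text{for }e^{-1}\le|\mu|\le1 .$$

By the same sum over paths, any eigenvalue in this annulus satisfies $\nu^c\le\rho(|U|+\nu|L|)$.

Since $c>1/\omega$, we have $0<\gamma<1$, so only the case $\nu>\nu_*$ needs attention. Take $\nu_1\in(\nu_*,\nu]$. The matrix $\nu_1(I-\omega|L|)-\bar\omega I-\omega|U|$ has a nonnegative inverse, so it maps some positive vector to a positive vector. Together with Bernoulli's inequality, this gives

$$\rho(|U|+\nu_1|L|)\le(\nu_1-\bar\omega)/\omega\le\nu_1^{1/\omega}.$$

Thus $\nu^c\le(\nu/\nu_1)\nu_1^{1/\omega}$. Letting $\nu_1\downarrow\nu_*$ gives $\nu\le\nu_*^\gamma$, which proves (2.2).

**Step 3: (2.4) holds in case (a).** Let $|\mu|=1$, $f\in\mathcal V_\mu$, $g=Rf$, and $B=B_{\epsilon,\sigma}$. Write $\nabla g_t=g_{t+1}-g_t$. The squared moduli of these sequences are $k$-periodic, and expanding squares gives

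$$|g|^2=R\big(|f|^2-d|\nabla g|^2\big),\qquad|(Bg)_t|^2=(B|g|^2)_t+\epsilon(1+\epsilon)|g_{t+\sigma}-g_{\tau(t)}|^2 .$$

On the right-hand sides, $R$ and $B$ act on $\mathcal V_1$, where they are real matrices. For a weight $p\in\mathbb R^k$, put $p^+=R^TB^Tp$. Then

$$\langle p,|BRf|^2\rangle=\langle p^+,|f|^2\rangle-d\langle p^+,|\nabla g|^2\rangle+\epsilon(1+\epsilon)\sum_{t=0}^{k-1}p_t|g_{t+\sigma}-g_0|^2.\tag{2.5}$$

We next show that weights obtained from $p\equiv1$ by any number of these updates stay close to one. Let $\hat p_n=k^{-1}\sum_tp_te^{-2\pi int/k}$. The updates preserve $\hat p_0=1$, and $B^Tp$ is a cyclic shift of $(1+\epsilon)p$ with $\epsilon k$ subtracted at $t=0$. Since $R$ is circulant on $\mathcal V_1$, for $0<n<k$ we get

$$|\hat p^+_n|\le\frac{(1+u)|\hat p_n|+u}{1+a_n},\qquad a_n=\sqrt{1+X_n}-1,\qquad X_n=4d\sin^2\frac{\pi n}k .$$

Here $X_n\ge16d/k^2\ge16u$, so $a_n\ge7u$. By induction,

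$$|\hat p_n|\le\frac u{a_n-u}\le\frac{7u}{6a_n}.$$

Using $1/a_n\le2/X_n+1/2$ and $\sum_{n=1}^{k-1}\sin^{-2}(\pi n/k)=(k^2-1)/3$, we obtain

$$\max_t|p_t-1|\le\frac76\Big(\frac{uk^2}{6d}+\frac{uk}2\Big)\le\frac{14}{45}.$$

By Cauchy-Schwarz, $\sum_t|g_{t+\sigma}-g_0|^2\le\frac12k(k+1)\|\nabla g\|_2^2$. So the last two terms of (2.5) total at most

$$d\Big(-\frac{31}{45}+\frac{1.02}2\cdot\frac{59}{45}\Big)\|\nabla g\|_2^2\le0 .$$

Applying (2.5) repeatedly gives $\|B_1R\cdots B_\ell R\|_2^2\le59/45$. Since $F_1\cdots F_\ell=R(B_1R\cdots B_{\ell-1}R)B_\ell$, (2.4) follows.

**Step 4: (2.4) holds in case (b).** If $k<k_0$, with $k_0$ from Lemma 2.2 below, then case (a) applies for small $u$. If $k\ge k_0$, the lemma shows that every product of factors has spectral radius at most one when $|\mu|=1$.

The Berger-Wang theorem [12] states that, for a bounded set of matrices, $\lim_\ell\sup\|F_1\cdots F_\ell\|^{1/\ell}$ equals the supremum of $\rho(F_1\cdots F_\ell)^{1/\ell}$ over all finite products. So for each $\mu$ there is a length $\ell$ at which all products have norm at most $e^{\eta\ell/2}$. They have norm at most $e^{\eta\ell}$ in a neighborhood of $\mu$. Covering the circle by finitely many such neighborhoods gives (2.4). ∎

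The condition $ku\le1/5$ follows from the other conditions in (a) when $\omega\ge1/2$. For fixed $\omega$ and $k$ of order $u^{-1/2}$, we have $\gamma=1-O(\sqrt u)$. On slowly converging M-matrix problems, the restart lengths in Theorem 2.1 thus retain nearly the asymptotic rate of the unrounded iteration with the same $\omega$.

### 2.1. The sharp constant for Jacobi

**Lemma 2.2.** *Fix $0<\omega<1$ and $0<\lambda<3$. There is a $k_0$ such that, for $k\ge k_0$ and $|\mu|=1$, every product of operators $F_{\epsilon,0}$ with $|\epsilon|\le\lambda d/k^2$ has spectral radius at most one.*

*Proof.* Put $h=d/k^2$, $\mu=e^{i\theta}$ with $|\theta|\le\pi$, and $\theta_n=\theta+2\pi n$. Expand $f_t=\sum_n\phi_ne^{i\theta_nt/k}$ over $-k/2<n\le k/2$. A factor acts by

$$\phi_n^+=R_n\Big((1+\epsilon)\phi_n-\epsilon\chi_n\sum_j\phi_j\Big),\qquad R_n=\frac{\omega}{e^{i\theta_n/k}-\bar\omega},\qquad\chi_n=\frac1k\sum_{t=0}^{k-1}e^{-i\theta_nt/k}.\tag{2.6}$$

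We write $\phi^{(m)}$ for the coefficients after $m$ factors, and $\epsilon_m$ for the parameter of the next factor. For fixed $n$, as $k\to\infty$,

$$\log R_n=-\frac{i\theta_n}{k\omega}-\frac{h\theta_n^2}2+O(k^{-3}),\qquad\chi_n=\frac{1-e^{-i\theta}}{i\theta_n}+O(k^{-1}).\tag{2.7}$$

These expansions are uniform in $\theta$ and may be differentiated in $\theta$. Constants implied by $\lesssim$ depend only on $\omega$.

**Case 1: $1/2\le|\theta|\le\pi$.** By conjugation, assume $\theta>0$. Suppose that, for arbitrarily large $k$, some product at some such $\theta$ has an eigenvalue of modulus greater than one. Repeating its factors periodically gives a nonzero solution of (2.6) that decays as $m\to-\infty$. Shift and scale it so that $\sum_n|\phi_n^{(m)}|\le1$ for $m\le0$, with equality at $m=0$.

For $n\neq0$, we have $1-|R_n|\gtrsim n^2h$ and $|\chi_n|\lesssim1/|n|$. Hence (2.6) gives the uniform tail bound $|\phi_n^{(m)}|\lesssim|n|^{-3}$ for $m\le0$.

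Regard $e^{i\theta_nm/(k\omega)}\phi_n^{(m)}$ as a function of $s=mh\le0$, interpolated linearly. By (2.6) and (2.7), it is Lipschitz uniformly in $k$ for each $n$. Pass to a subsequence along which:

- $\theta$ converges;
- these functions converge locally uniformly to limits $z_n(s)$;
- the step functions $(\epsilon_m/h)e^{2\pi inm/(k\omega)}$ converge weak-$*$ in $L^\infty$ to limits $\psi_n(s)$.

The tail bound lets us pass to the limit in (2.6). With $\chi_n$ now denoting its limit, we obtain $\sum_n|z_n(0)|=1$ and

$$\dot z_n=\Big(-\frac{\theta_n^2}2+\psi_0(1-\chi_n)\Big)z_n-\chi_n\sum_{j\ne n}\psi_{n-j}z_j .$$

Put $\beta(s)=3-\psi_0(s)\ge0$. For $n\ne0$, the exponentials $e^{2\pi inm/(k\omega)}$ tend weakly to zero. Since $3-\epsilon_m/h\ge0$, this gives $|\psi_n|\le\beta$. Also, $|\cos(2\pi nm/(k\omega)-\varphi)|$ tends weakly to $2/\pi$ for every $\varphi$. Since $\epsilon_m$ is real, this gives $|\psi_n|\le6/\pi<2$.

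Let $g_n=\operatorname{Re}(1-\chi_n)=1-\sin\theta_n/\theta_n$, so that $0<g_n<\theta_n^2/6$. The damping rate of $z_n$ is $\theta_n^2/2-(3-\beta)g_n$, which is bounded away from zero. Maximizing over $\beta\ge0$ shows that

$$\frac{\min\{\beta,2\}}{\theta_n^2/2-(3-\beta)g_n}\le\frac2{\theta_n^2/2-g_n}\le\frac6{\theta_n^2}.$$

Integrating from $s=-\infty$, the summable quantities $M_n=\sup_{s\le0}|z_n(s)|$ therefore satisfy

$$M_n\le\frac{w}{|\theta_n|^3}\sum_{j\ne n}M_j,\qquad w=12\sin\frac\theta2\le\min\{6\theta,12\}.$$

They are not all zero. Summing over $n\ne0$ and then using the inequality for $n=0$ gives

$$1\le Z(\theta)\Big(w+\frac{w^2}{\theta^3}\Big),\qquad Z(\theta)=\sum_{n\ne0}|\theta_n|^{-3}.$$

Each pair of terms $\pm n$ in $Z$ increases on $[0,\pi]$, and the terms with $|n|\ge2$ total less than $0.0022$. This gives the following upper bounds.

| Range of $\theta$ | $Z(\theta)$ | $w+w^2/\theta^3$ |
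|---|---|---|
| $[1/2,1]$ | $0.012$ | $75$ |
| $[1,5/2]$ | $0.023$ | $42$ |
| $[5/2,\pi]$ | $0.036$ | $22$ |

Each product is less than one, a contradiction.

**Case 2: $|\theta|\le1/2$.** Fix any infinite sequence $(\epsilon_m)$. Start from

$$f_t=e^{i\theta t/k}(\chi_0+i\theta\xi_t),$$

where $\xi$ is real, $k$-periodic, of mean zero, and small. For $\theta\ne0$, these vectors span $\mathcal V_\mu$. It therefore suffices to show that their orbits are bounded. The value $\theta=0$ then follows by continuity of the spectral radius.

For $n\ne0$, define

$$v_n=\frac{\chi_0\phi_n}{\theta\phi_0},\qquad q_n=\frac{R_n}{R_0},\qquad\kappa_n=\frac{\chi_n}\theta,$$

and put $v=\sum_{n\ne0}v_n$ and $Y=\chi_0+\theta v$. Then (2.6) becomes

$$\phi_0^+=R_0\big(1+\epsilon(1-Y)\big)\phi_0,\qquad v_n^+=q_n\big(v_n+S(v_n-\kappa_n)\big),\qquad S=\frac{\epsilon Y}{1+\epsilon(1-Y)}.\tag{2.8}$$

The initial $v_n$ do not depend on $\theta$, and the recurrence extends smoothly to $\theta=0$. Primes denote derivatives in $\theta$. We claim that, for large $k$, every iterate satisfies

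$$|v|\le0.08,\qquad|v'|\le0.16.\tag{2.9}$$

Since $|\chi_0|\le1$ and $|\chi_0'|\le1/2$, (2.9) implies $|Y|\le1.04$ and $|Y'|\le0.66$. Hence $|S|\le3.2h$ and $|S'|\le2h$ for large $k$. Under these bounds, (2.8) preserves the inequalities $|v_n|\le\alpha_n$ and $|v_n'|\le\delta_n$, where

$$\alpha_n=\frac{3.2h|\kappa_n|}{1-|q_n|-3.2h},\qquad\delta_n=\frac{(|q_n'/q_n|+2h)\alpha_n+2h|\kappa_n|+3.2h|\kappa_n'|}{1-|q_n|-3.2h}.$$

The inequalities hold initially if $\xi$ is small. So (2.9) follows by induction once we check that the denominators are positive, $\sum\alpha_n\le0.08$, and $\sum\delta_n\le0.16$.

The formulas in (2.6) give, uniformly in $n\neq0$,

$$1-|q_n|\gtrsim n^2h,\qquad|q_n'/q_n|\lesssim|n|h,\qquad|\kappa_n|+|\kappa_n'|\lesssim1/|n|.$$

For fixed $n$, (2.7) gives

$$(1-|q_n|)/h\to G_n:=2\pi n(\pi n+\theta)\ge16.5,\qquad|q_n'/q_n|/h\to2\pi|n|.$$

The limits of $|\kappa_n|$ and $|\kappa_n'|$ are at most $|\theta_n|^{-1}$ and $\frac12|\theta_n|^{-1}+|\theta_n|^{-2}$, respectively. Thus the denominators are positive for large $k$, and $\alpha_n+\delta_n\lesssim|n|^{-3}$. Moreover,

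$$\lim\alpha_n\le\bar\alpha_n:=\frac{3.2}{|\theta_n|(G_n-3.2)},\qquad\lim\delta_n\le\bar\alpha_n\Big(\frac{2\pi|n|+2}{G_n-3.2}+\frac98+\frac1{|\theta_n|}\Big)\le2\bar\alpha_n .$$

The sum $\bar\alpha_1+\bar\alpha_{-1}$ is even and convex in $\theta$, and it is less than $0.066$ at $\theta=1/2$. For $|n|\ge2$, we have $\bar\alpha_n\le0.031|n|^{-3}$, and these terms total less than $0.013$. So $\sum\bar\alpha_n<0.079$, and dominated convergence proves (2.9).

Replacing $\theta$ by $-\theta$ conjugates the orbit. Hence $v(-\theta)=-\overline{v(\theta)}$, and $\operatorname{Re}v$ vanishes at $\theta=0$. By (2.9), $|\theta\operatorname{Re}v|\le0.16\,\theta^2$. For large $k$, we also have $0.16\,\theta^2\le\operatorname{Re}(1-\chi_0)\le\theta^2/6$. Therefore

$$\operatorname{Re}(1-Y)\ge0 .$$

This says that, to first order, the largest upward rounding is the worst choice at every step. Since $|1-Y|\le|\theta|$, it gives

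$$\log|1+\epsilon(1-Y)|\le\lambda h\Big(\frac{\theta^2}6-\theta\operatorname{Re}v\Big)+9h^2\theta^2.\tag{2.10}$$

It remains to show that the term containing $v$ averages out. Summing (2.8) gives

$$(1-q_n)\sum_{m<\ell}v_n^{(m)}=v_n^{(0)}-v_n^{(\ell)}+q_n\sum_{m<\ell}S^{(m)}\big(v_n^{(m)}-\kappa_n\big).$$

The last term and its derivative are $O(\ell h/|n|)$. Also, $|1-q_n|\ge|\sin(\pi n/k)|\ge2|n|/k$, so $(1-q_n)^{-1}$ and its derivative are $O(k/|n|)$. Summing over $n$, the derivative of $\sum_{m<\ell}v^{(m)}$ is $O(\ell/k)+O_k(1)$, where the last bound is independent of $\ell$. Since the real part vanishes at $\theta=0$,

$$\Big|\sum_{m<\ell}\theta\operatorname{Re}v^{(m)}\Big|\le\theta^2\,O(\ell/k)+O_k(1).$$

Finally, $\log|R_0|=-\frac12h\theta^2(1+o(1))$. Combining this with (2.8) and (2.10) gives

$$\log|\phi_0^{(\ell)}|\le\ell h\theta^2\Big(-\frac12+\frac\lambda6+o(1)\Big)+O_k(1),$$

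where $o(1)\to0$ as $k\to\infty$, uniformly in $\theta$, $\ell$, and $(\epsilon_m)$. Since $\lambda<3$, $\phi_0$ stays bounded for large $k$. So does each $\phi_n=\theta\phi_0v_n/\chi_0$. ∎

### 2.2. Divergence with longer restarts

The matching counterexamples are M-matrices with one off-diagonal entry per row.

**Theorem 2.3.** *Let $0<\omega\le1$, $u>0$, and $k\ge2$, and suppose that*

$$u(k-1)\Big(k+4-\frac9{2\omega}\Big)>3d.\tag{2.11}$$

*Then, for each of Jacobi and Gauss-Seidel, there are a cyclic permutation matrix $\Pi$ and a number $0<\varrho<1$ such that $P=\varrho\Pi$ and $\widehat P=(1+u)P$ give $\rho(T)>1$. In particular, this holds for every $k\ge\sqrt{3d/u}+5/\omega$, and for every $k\ge2$ when $\omega=1$.*

*Proof.* For the scalar Jacobi problem $P=w$, $\widehat P=(1+u)w$, a restart multiplies the error by

$$\Theta(w)=1+(w-1)Q\big((1+u)w\big),\qquad Q(z)=\omega\sum_{j=0}^{k-1}(\bar\omega+\omega z)^j .$$

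Expanding at $w=1$ gives $|\Theta(e^{i\varphi})|^2=1-V\varphi^2+O(\varphi^4)$, where

$$V=2(1+u)Q'(1+u)+Q(1+u)-Q(1+u)^2 .$$

We first show that $V<0$. With $b_j=\binom kj\omega^j$, we have $Q(1+u)=\sum_{j\ge0}b_{j+1}u^j$. So the coefficient of $u^j$ in $V$ is

$$V_j=2(j+1)b_{j+2}+(2j+1)b_{j+1}-\sum_{i=1}^{j+1}b_ib_{j+2-i}.$$

Direct evaluation gives

$$V_0+V_1u=\frac{k\omega^3}3\Big[3d-u(k-1)\Big(k+4-\frac9{2\omega}\Big)\Big]<0 .$$

Clearly $V_j\le0$ for $j\ge k$. For $2\le j<k$, keep only the terms $i=1,2,j+1$ of the sum. Using $(j+2)b_{j+2}=\omega(k-j-1)b_{j+1}$ and $b_2b_j\ge\frac12k\omega(j+1)b_{j+1}$, we find

$$V_j\le(j+1)b_{j+1}\big(2\bar\omega-k\omega/2\big).$$

This is negative, since (2.11) forces $k\omega>4\bar\omega$. Thus $V<0$, and there are points $w$ arbitrarily close to $1$ with $|w|<1$ and $|\Theta(w)|>1$.

Next we close a long path into a cycle. Let $F=F_{u,0}$. Let $\widetilde F=F$ for Jacobi and $\widetilde F=F_{u,1}$ for Gauss-Seidel. Eliminating $f_1,\dots,f_{k-1}$ from $(R^{-1}-wB_{u,0})f=0$ gives

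$$\det(I-wF)=\frac{\mu-\Theta(w)}{\mu-\bar\omega^k}.$$

Since $\Theta'(1)=Q(1+u)>0$, the eigenvalue $1$ of $F$ at $\mu=1$ is simple. There, both $F$ and $\widetilde F$ fix the constant sequence, so the spectral projector $E$ of this eigenvalue satisfies $\operatorname{tr}(E\widetilde F)=1$.

Choose $w$ as above, close enough to $1$, and set $\mu=\Theta(w)$. Then $1/w$ is a simple eigenvalue of $F$, and its projector still has $\operatorname{tr}(E\widetilde F)\ne0$. The rational function $\operatorname{tr}((I-zF)^{-1}\widetilde F)$ thus has a pole at $z=w$, inside the unit disk. Its Taylor coefficients are unbounded, so some $F^{n-1}\widetilde F$ with $n\ge2$ has an eigenvalue of modulus greater than one. Write that eigenvalue as $1/(\varrho^n\zeta)$, with $0<\varrho<1$ and $|\zeta|=1$.

Take the $n\times n$ matrix whose nonzero entries are $P_{i,i+1}=\varrho$ and $P_{n,1}=\varrho\zeta$, and let $\widehat P=(1+u)P$. The criterion (2.3) also applies to complex $P$, and here it has a nonzero solution. So $\rho(T)\ge|\mu|>1$.

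By continuity, we can perturb $\zeta$ to an $N$th root of unity while keeping $\rho(T)>1$. Now replace the corner entry by $\varrho C_N$, where $C_N$ is the $N\times N$ cyclic shift, and replace the other nonzero entries by $\varrho I_N$. The result has the form $\varrho\Pi$. Diagonalizing $C_N$ shows that its iteration matrix is similar to a direct sum containing the previous $T$. ∎

### 2.3. The role of the assumptions

First, the storage errors must be bounded componentwise. Let $4\mid N$, $P=\varrho C_N$, and $\widehat P=P+\epsilon C_N^{N/4}$. For Jacobi at $\varrho=1$, the eigenvalue $e^{2\pi i/N}$ of $C_N$ gives an eigenvalue of $T$ with squared modulus

$$1-\frac{4\pi}N\operatorname{Im}Q(1+i\epsilon)+O(N^{-2}).$$

For $k\ge2$ we have $Q'(1)>0$, so this exceeds one for any small $\epsilon<0$ and large $N$. It still does so for $\varrho$ slightly below one. Hence no normwise bound on $\widehat P-P$ can make any $k\ge2$ safe for Jacobi, even with under-relaxation.

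Second, symmetry permits longer Gauss-Seidel restarts, by the classical Ostrowski-Reich energy argument [11]. If $P$ and $\widehat P$ are symmetric, each sweep increases $2r^Ty-y^T(I-\widehat P)y$ by $(2/\omega-1)\|y_{j+1}-y_j\|_2^2$. In particular, $y_k\ne0$ when $r\neq0$. For $0<\omega\le1$, summing and applying Cauchy-Schwarz gives

$$\|e\|_A^2-\|Te\|_A^2\ge\big(1/k-\|\widehat P-P\|_2\big)\|y_k\|_2^2 .$$

Under (1.1), $A$ is positive definite and $\|\widehat P-P\|_2<u$. So the iteration converges for every $k\le1/u$.

Finally, symmetry does not rescue Jacobi with $\omega=1$. For $k\ge2$, the value $Q(-1-u)$ lies outside $[0,1]$, so $|\Theta(-1)|>1$. Thus $P=\varrho C_2$ and $\widehat P=(1+u)P$ give divergence when $\varrho$ is close to one.

## 3. Results for Specific Formats

Table 1 evaluates Theorems 2.1(a) and 2.3 for $\omega=2/3$. The entries come from the formulas, not from experiments, and apply to both methods.

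**Table 1.** Restart lengths for $\omega=2/3$.

| Format | $u$ | Safe | $\gamma$ at the largest listed safe $k$ | Unsafe |
|---|---|---|---|---|
| BFloat16 | $2^{-8}$ | $k\le12$ | $>0.55$ | $k\ge26$ |
| IEEE half | $2^{-11}$ | $k\le38$ | $>0.78$ | $k\ge70$ |
| IEEE single | $2^{-24}$ | $k\le3546$ | $>0.99$ | $k\ge6146$ |

Ignoring limits on the exponent range, the failures in the last column can be produced by actual rounding to nearest. For these values of $k$, (2.11) still holds for some $u'$ slightly below $u/(1+u)$. The number $z=(1+2u)/(1+u')$ then rounds to $1+2u$, with relative error exactly $u'$.

Apply Theorem 2.3 with $u'$. Perturb $\varrho$ so that $\log_2(z/\varrho)$ is rational, and replace $N$ by a multiple that its denominator divides. A positively weighted cycle is determined, up to diagonal similarity, by the product of its weights. So $\varrho\Pi$ is diagonally similar to a cycle whose weights are $z$ times powers of two. This similarity preserves $\rho(T)$, and rounding multiplies each of those weights by $1+u'$.

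## 4. Conclusions

For H-matrices with componentwise storage errors, an under-relaxed iteration can take its restart length from $u$ and $\omega$ alone. For fixed $\omega<1$, the longest safe length has order $u^{-1/2}$, and for Jacobi it is asymptotic to $\omega^{-1}\sqrt{3(1-\omega)/u}$. Without under-relaxation, even restarting after every second sweep gives no guarantee.

The rounding mode therefore matters. Rounding toward zero always satisfies the classical condition (1.2), so it converges for every restart length. Rounding to nearest stores the matrix more accurately, but it can diverge.

We have not determined the exact constant for Gauss-Seidel, and our proof of Theorem 2.1(b) does not quantify how small $u$ must be. Variable restart lengths, symmetric sweeps, and rounding errors in the vectors also remain open.
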